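\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\SC}{n^{\star}}
\newcommand{\LDP}{\operatorname{LDP}}
\newcommand{\sym}{\operatorname{B}}
\newcommand{\asym}{\operatorname{PF}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}_\lambda}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ev}[2]{\langle #2\rangle_{#1}}

\title{Sample Complexity of Quantum Hypothesis Testing\\ under Arbitrary Local Privacy Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

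\begin{document}
\maketitle

\begin{abstract}
Cheng, Hirche and Rouz\'e bounded the number of copies needed to tell two quantum states apart when each copy first passes through an $\epsilon$-locally differentially private channel. We determine this number, up to universal constants, under every local privacy constraint that can be expressed through Hockey-Stick divergences. This covers approximate, Gaussian and general $f$-differential privacy along with pure privacy. A single formula holds for all pairs of states, all priors and all error probabilities up to a quarter of the smaller prior, and it extends to asymmetric testing. It rests on a structural result: whatever the constraint, a random choice among purely private channels is optimal up to a constant factor, and the distribution of the privacy level depends on the constraint alone. In particular, the sample complexity under $(\epsilon,\eta)$-privacy is of the order of the smaller of those under $(\epsilon,0)$- and $(0,\eta)$-privacy.
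\end{abstract}

\section{Introduction}

Suppose that a source emits copies of a state $\rho$, with prior probability $p\le\frac12$, or else copies of a state $\sigma$. The sample complexity $\SC_{\sym}(\rho,\sigma,p,\delta)$ is the least number of copies from which a joint measurement identifies the state with average error at most $\delta$. Under local privacy, every copy is first sent through a channel $\cA$ that hides its input. The channel is $\epsilon$-locally differentially private, or $\cA\in\LDP_\epsilon$, if $E_{e^\epsilon}(\cA(\omega)\|\cA(\omega'))=0$ for all states $\omega,\omega'$~\cite{HRF}. Here $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+$ is the Hockey-Stick divergence. Minimizing the sample complexity over such channels defines $\SC_{\sym,\epsilon}$. Throughout we write
\begin{align}
T:=E_1(\rho\|\sigma),\qquad \kappa_\epsilon:=e^{-\epsilon}(e^\epsilon-1)^2 .
\end{align}
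Up to constants, the main theorem of Cheng, Hirche and Rouz\'e~\cite{CHR} reads
\begin{align}\label{eq:CHR}
\max\left\{\frac{e^\epsilon+1}{(e^\epsilon-1)H_{\frac12}(\rho\|\sigma)},\frac1{\kappa_\epsilon T^2}\right\}\lesssim \SC_{\sym,\epsilon}(\rho,\sigma,0.5,0.1)\lesssim\left(\frac{e^\epsilon+1}{e^\epsilon-1}\right)^2\frac1{T^2},
\end{align}
where $H_{\frac12}$ is a quantum Hellinger divergence. It comes with companion bounds for $\delta=p/4$ and for asymmetric testing. Nuradha and Wilde~\cite{NW} obtained related bounds independently, and the two sets of bounds are combined in~\cite[Theorem 16]{NBL}. For large $\epsilon$ the two sides of~\eqref{eq:CHR} can be polynomially far apart. Even for classical distributions, Pensia, Asadi, Jog and Loh~\cite{PAJL} showed that $T$ and $H_{\frac12}$ do not determine the answer, and they asked whether some other divergence does. The optimal classical $\epsilon$-LDP mechanisms were later described in~\cite{GNCI}.

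Pure privacy is one constraint among many. Approximate $(\epsilon,\eta)$-privacy only asks for $E_{e^\epsilon}\le\eta$, while Gaussian and $f$-differential privacy~\cite{DRS} bound the whole \emph{privacy profile} $\gamma\mapsto E_\gamma$~\cite{BBG}. For approximately private quantum channels there are contraction bounds~\cite{NW,NGH}, and classical protocols with sufficiently small $\eta$ can be made purely private~\cite{BNS}. These results do not give the sample complexity of a prescribed pair of states.

In this work we treat all these constraints together. Each of them is described by a probability measure $\mu$ on $[0,\infty]$, which can be read as the distribution of a random privacy level (Lemma~\ref{lem:profiles}). We denote the corresponding sample complexity by $\SC_{\sym,\mu}$. For positive semidefinite $R,S$ and $\lambda\in(0,\frac12]$, let
\begin{align}\label{eq:h}
h_\lambda(R\|S):=(1-\lambda)\tr R+\lambda\tr S-\tr R^{1-\lambda}S^\lambda .
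\end{align}
We add the least favourable state $\tau$ to both hypotheses, with weight $1/\kappa_\epsilon$, and average over $\epsilon$:
\begin{align}\label{eq:hmu}
h^\epsilon_\lambda(\rho\|\sigma):=\min_{\tau}h_\lambda\Big(\rho+\frac{\tau}{\kappa_\epsilon}\,\Big\|\,\sigma+\frac{\tau}{\kappa_\epsilon}\Big),\qquad
h^\mu_\lambda(\rho\|\sigma):=\int h^\epsilon_\lambda(\rho\|\sigma)\dd\mu(\epsilon).
\end{align}
At the endpoints we set $h^0_\lambda=0$ and $h_\lambda^\infty=h_\lambda$. The minimum is a convex program over states of the input system. Our main result, Theorem~\ref{thm:main}, states that for all $\mu$, all $\rho,\sigma$, all $p\le\frac12$ and all $\delta\le p/4$,
\begin{align}\label{eq:main}
\SC_{\sym,\mu}(\rho,\sigma,p,\delta)\asymp 1+\frac{\log(p/\delta)}{-\log\big(1-h^\mu_\lambda(\rho\|\sigma)\big)},\qquad \lambda=\frac{\log(p/\delta)}{\log\big(p(1-p)/\delta^2\big)} .
\end{align}
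The implied constants are universal. The bound is achieved by drawing $\epsilon$ from a discretization of $\mu$, announcing it, and applying an $\epsilon$-LDP channel. The setting of~\cite{CHR} is the special case of a point mass. For approximate privacy, \eqref{eq:main} gives
\begin{align}\label{eq:introapprox}
\SC_{\sym,(\epsilon,\eta)}\asymp\min\big\{\SC_{\sym,(\epsilon,0)},\,\SC_{\sym,(0,\eta)}\big\}.
\end{align}
So one may as well either ignore $\eta$, or ignore $\epsilon$ and reveal the input with probability $\eta$. We also evaluate~\eqref{eq:main} at high privacy and for pure states, and we give the corresponding statements for asymmetric testing and for the Stein exponent.

The main difficulty is the converse for general $\mu$. Pure privacy is an operator inequality between the outputs of the channel. A general profile only constrains the probabilities of measurement outcomes, whereas for skewed priors the relevant divergence cannot be attained, even up to a constant, by measuring each copy. We therefore work with a variational expression over non-Hermitian operators, and cut the optimizing operator into pieces that each see a single privacy level.

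We have not optimized the constants. The range $\delta>p/4$ is not considered, nor are protocols in which quantum systems are sent to the holders of the data.

\section{Preliminaries}

\subsection{Notations}
All systems are finite dimensional, and the output dimension of a channel is unrestricted. We write $\|X\|$ for the operator norm, $\cA^*$ for the adjoint of a channel, and $\ev{R}{X}:=\tr RX$. A test is an operator $0\le M\le I$, and $E_\gamma(R\|S)=\max_M\tr M(R-\gamma S)$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, and we use $1/0=\infty$ and $1/\infty=0$. The parameter $\lambda$ always lies in $(0,\frac12]$. We assume $\rho\ne\sigma$.

\subsection{Divergences and distance measures}
For $R,S\ge0$ let $Q_\lambda(R,S):=\tr R^{1-\lambda}S^\lambda$. On states $h_\lambda=1-Q_\lambda$, which is $\lambda$ times the Petz Hellinger divergence of order $1-\lambda$. The function $Q_\lambda$ is homogeneous, jointly concave, and does not decrease under channels~\cite{Lieb,Petz}. In particular $h_\lambda(R+W\|S+W)\le h_\lambda(R\|S)$ for $W\ge0$, so $h^\epsilon_\lambda$ is nondecreasing in $\epsilon\in[0,\infty]$. By the inequality of Audenaert et al.~\cite{ACM}, for all $R,S\ge0$ there is a test $M$ with
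\begin{align}\label{eq:chernoff}
\ev{R}{I-M}+\ev{S}{M}\le Q_\lambda(R,S).
\end{align}
Given spectral decompositions $R=\sum_ix_i|u_i\rangle\langle u_i|$ and $S=\sum_jy_j|v_j\rangle\langle v_j|$, we have, as in~\cite{NS},
\begin{align}\label{eq:NS}
h_\lambda(R\|S)=\sum_{i,j}|\langle u_i|v_j\rangle|^2\big((1-\lambda)x_i+\lambda y_j-x_i^{1-\lambda}y_j^\lambda\big).
\end{align}
Now let $\tr R=\tr S$, and let $D(R\|S)=\tr R(\log R-\log S)$ be the relative entropy. Since $(1-t^\lambda)/\lambda$ increases to $-\log t$ as $\lambda\downarrow0$, Equation~\eqref{eq:NS} shows that
\begin{align}\label{eq:hD}
\lambda^{-1}h_\lambda(R\|S)\uparrow D(R\|S)\qquad(\lambda\downarrow0).
\end{align}
For such $R,S$ we also have Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{HT}:
\begin{align}\label{eq:frenkel}
D(R\|S)=\int_1^\infty\big(\gamma^{-1}E_\gamma(R\|S)+\gamma^{-2}E_\gamma(S\|R)\big)\dd\gamma .
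\end{align}
It is usually stated for states, and both sides are homogeneous. Finally, Stinespring's representation gives the Schwarz inequality
\begin{align}\label{eq:schwarz}
\cA^*(U^\dagger V)^\dagger\,\cA^*(U^\dagger V)\le\|\cA^*(U^\dagger U)\|\,\cA^*(V^\dagger V)
\end{align}
for every channel $\cA$ and all operators $U,V$.

\section{Sample complexity of hypothesis testing}

Without privacy, one Petz divergence of suitable order determines the sample complexity. For classical distributions this is due to Pensia, Jog and Loh~\cite{PJL} and to Kazemi, Pensia and Jog~\cite{KPJ}. The choice of $\lambda$ and the proof below are adapted from~\cite[Theorem 2]{KPJ}. We denote by $\SC_{\asym}(\rho,\sigma,\alpha,\beta)$ the least $n\ge1$ for which some test on $n$ copies has error at most $\alpha$ under $\rho$ and at most $\beta$ under $\sigma$.

\begin{proposition}\label{prop:plain}
Let $0<\beta\le\alpha\le\frac14$ and $\lambda=\log\alpha/\log(\alpha\beta)$. Then
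\begin{align}
\SC_{\asym}(\rho,\sigma,\alpha,\beta)\asymp1+\frac{\log(1/\alpha)}{-\log Q_\lambda(\rho,\sigma)} .
\end{align}
The same estimate holds for $\SC_{\sym}(\rho,\sigma,p,\delta)$ when $\alpha=\delta/p$ and $\beta=\delta/(1-p)$.
\end{proposition}
\begin{proof}
Put $Q=Q_\lambda(\rho,\sigma)$ and note that $\alpha\le\alpha^{1-\lambda}=\beta^\lambda\le\sqrt\alpha$. A test with errors $x,y$ solves the Bayesian problem if and only if $x/\alpha+y/\beta\le1$, and it then solves the prior-free problem too. Applying~\eqref{eq:chernoff} to $\rho^{\otimes n}/\alpha$ and $\sigma^{\otimes n}/\beta$ gives a test with $x/\alpha+y/\beta\le\alpha^{-2}Q^n$. This proves both upper bounds.

Conversely, take a test on $n$ copies with $x\le\alpha$ and $y\le\beta$. By mixing it with the tests $0$ and $I$ we may assume $x=\alpha$ and $y=\beta$. Data processing gives
\begin{align*}
Q^n\le\alpha^{1-\lambda}(1-\beta)^\lambda+(1-\alpha)^{1-\lambda}\beta^\lambda\le\sqrt\alpha\,\big(1+\sqrt{1-\alpha}\big).
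\end{align*}
The function $u\mapsto\log(1+\sqrt{1-e^{-u}})$ is concave, vanishes at $0$, and is below $0.46u$ at $u=\log4$. It is therefore below $0.46u$ for all $u\ge\log4$. Thus $Q^n\le\alpha^{0.04}$, which proves both lower bounds.
\end{proof}

\subsection{Variational expressions}

For $R,S\ge0$, $s>0$ and $\kappa\in(0,\infty]$, define
\begin{align}\label{eq:G}
G^\kappa_s(R,S):=\sup_X\frac{|\tr(R-S)X|^2}{\ev{R}{XX^\dagger}+s^{-1}\big(\ev{S}{X^\dagger X}+\|X\|^2/\kappa\big)} .
\end{align}
The supremum runs over all operators, with $0/0=0$. We set $G_s:=G_s^\infty$ and $G^0_s:=0$. For $\kappa=\infty$, expressions of this kind go back to Pusz and Woronowicz~\cite{PW} and Kosaki~\cite{Kosaki}.

From the definition, $G_s^\kappa$ is nondecreasing in $s$ and in $\kappa$, and multiplying either parameter by $c\ge1$ increases it by a factor of at most $c$. For states and $s\le1$,
\begin{align}\label{eq:GT}
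s\min\{1,\kappa\}\,T^2\le G^\kappa_s(\rho,\sigma)\le4s\kappa T^2 .
\end{align}
For the lower bound, take $X$ to be the sign of $\rho-\sigma$. The upper bound follows from $|\tr(\rho-\sigma)X|\le2T\|X\|$.

We average nonnegative functions of the variable $s\in(0,1]$ by
\begin{align}
\cI[g(s)]:=\lambda\int_0^1s^{\lambda-1}g(s)\dd s .
\end{align}
Then $\cI[s^a]=\lambda/(\lambda+a)$. Substituting $t=s^m$ and using $t^{\lambda/m}\ge t^\lambda$ gives
\begin{align}\label{eq:power}
\cI[g(s)]\le m\,\cI[g(s^m)]\qquad(m\ge1).
\end{align}
Replacing $s$ by a fixed power thus costs only a constant, uniformly in $\lambda$. Both the achievability proof and the converse use this freedom. The next two lemmas are proved in Appendices~\ref{app:int} and~\ref{app:cont}.

\begin{lemma}\label{lem:int}
For all $R,S\ge0$ we have $h_\lambda(R\|S)\asymp\cI[G_s(R,S)]$.
\end{lemma}

\begin{lemma}\label{lem:cont}
For all states $\rho,\sigma$ and $\epsilon\in[0,\infty]$ we have $h_\lambda^\epsilon(\rho\|\sigma)\asymp\cI[G^{\kappa_\epsilon}_s(\rho,\sigma)]$.
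\end{lemma}

\section{Locally differentially private hypothesis testing}

Binary randomized response at level $\epsilon$ has the profile $\gamma\mapsto(e^\epsilon-\gamma)_+/(e^\epsilon+1)$. We describe general constraints by averages of these profiles.

\begin{definition}[$\mu$-locally differentially private channel]
For a probability measure $\mu$ on $[0,\infty]$, let
\begin{align}
\eta_\mu(\gamma):=\int\frac{(e^\epsilon-\gamma)_+}{e^\epsilon+1}\dd\mu(\epsilon),
\end{align}
where the integrand equals $1$ at $\epsilon=\infty$. A channel $\cA$ belongs to $\LDP_\mu$ if $E_\gamma(\cA(\omega)\|\cA(\omega'))\le\eta_\mu(\gamma)$ for all $\gamma\ge1$ and all states $\omega,\omega'$. We set
\begin{align}
\SC_{\sym,\mu}(\rho,\sigma,p,\delta):=\inf_{\cA\in\LDP_\mu}\SC_{\sym}(\cA(\rho),\cA(\sigma),p,\delta),
\end{align}
and define $\SC_{\asym,\mu}$ in the same way.
\end{definition}

No generality is lost in this description. The following lemma, proved in Appendix~\ref{app:profiles}, is a version of the classical fact that a symmetric channel with binary input is a mixture of binary symmetric channels. Its second part is familiar from~\cite{KOV}. We write $\mathsf d_\epsilon$ for the point mass at $\epsilon$.

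\begin{lemma}\label{lem:profiles}
Consider any family of constraints of the form $\sup_{\omega,\omega'}E_{\gamma_i}(\cA(\omega)\|\cA(\omega'))\le\eta_i$, with $\gamma_i\ge1$ and $\eta_i\in[0,1]$. The channels satisfying them form the set $\LDP_\mu$ for some $\mu$. For $(\epsilon,\eta)$-privacy one can take $\mu=(1-\eta)\mathsf d_\epsilon+\eta\,\mathsf d_\infty$.
\end{lemma}

In particular $\LDP_{\mathsf d_\epsilon}=\LDP_\epsilon$, where $\LDP_\infty$ consists of all channels. Gaussian privacy with parameter $g$ bounds the profile by that of the pair $N(g,1)$, $N(0,1)$. This profile is $\mathbb E(1-\gamma e^{-L})_+$ with $L\sim N(g^2/2,g^2)$. The density of $L$ satisfies $f(-t)=e^{-t}f(t)$, so the corresponding $\mu$ is the law of $|L|$.

By Proposition~\ref{prop:plain}, the quantity to estimate is
\begin{align}
h^\star_\lambda(\mu):=\sup_{\cA\in\LDP_\mu}h_\lambda(\cA(\rho)\|\cA(\sigma)).
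\end{align}

\begin{theorem}\label{thm:div}
For all $\mu$, all states $\rho,\sigma$ and all $\lambda\in(0,\frac12]$,
\begin{align}\label{eq:three}
h^\star_\lambda(\mu)\asymp\int h^\star_\lambda(\mathsf d_\epsilon)\dd\mu(\epsilon)\asymp h^\mu_\lambda(\rho\|\sigma).
\end{align}
The same relations hold after applying $x\mapsto-\log(1-x)$ to each of the three quantities.
\end{theorem}
\begin{proof}
Equation~\eqref{eq:three} combines Theorems~\ref{thm:ach} and~\ref{thm:conv} below. For the second statement, let $q=Q_\lambda(\rho,\sigma)+\int e^{-\lambda\epsilon}\dd\mu$. Lemma~\ref{lem:large} in the appendix shows that each of the three quantities $x$ satisfies $q^2/9\le1-x\le12\sqrt q$. If $q\le12^{-4}$, this gives $q^3\le1-x\le q^{1/4}$, and all three logarithms are of order $\log(1/q)$. Otherwise $1-x$ is bounded below by a universal constant, so that $-\log(1-x)\asymp x$.
\end{proof}

\subsection{Achievability}

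We start with a single privacy level. Classically one sorts the likelihood ratio into dyadic bins and applies randomized response to the bin, as in~\cite{PAJL}. Here each scale $s$ has its own optimizer in~\eqref{eq:G}, and these operators need not commute. We bin a weighted sum of their squares, and keep the label of the scale in superposition.

\begin{proposition}\label{prop:channel}
For all $\rho,\sigma$ and $0<\epsilon<\infty$ there is $\cA\in\LDP_\epsilon$, with output dimension $O(1+\epsilon^2)$, such that
\begin{align}
G_s(\cA(\rho),\cA(\sigma))\gtrsim G^{\kappa_\epsilon}_{s^5}(\rho,\sigma)\qquad\text{for all }s\in(0,1].
\end{align}
\end{proposition}
\begin{proof}
Write $K=e^\epsilon$ and $\kappa=\kappa_\epsilon$. For $K\le2$ we use the mechanism of~\cite{CHR,NW}, namely the Helstrom measurement followed by randomized response. Its outputs have trace distance $T(K-1)/(K+1)\gtrsim T\sqrt\kappa$, and the claim follows from~\eqref{eq:GT}.

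Let $K>2$ and $J=\lceil\log_2(K-1)\rceil\ge1$, so that $\frac12\le\kappa\le2^J\le2(K-1)$. For $k=1,\dots,J$ let $g_k=G^\kappa_{32^{-k}}(\rho,\sigma)$. Choose a maximizer $X_k$ in~\eqref{eq:G} with denominator one. Then
\begin{align}
|\tr(\rho-\sigma)X_k|^2=g_k,\qquad\ev{\rho}{X_kX_k^\dagger}\le1,\qquad\ev{\sigma}{X_k^\dagger X_k}+\|X_k\|^2/\kappa\le32^{-k}.
\end{align}
The operator $Y=\sum_k8^kX_k^\dagger X_k$ satisfies $\ev{\sigma}{Y}\le1$ and $\|Y\|\le2^J$. Let $\Pi_0$ be its spectral projection for $[0,1]$, and $\Pi_j$ the one for $(2^{j-1},2^j]$, where $1\le j\le J$. Put $W=\sum_{j=0}^J2^j\Pi_j$. Then $Y\le W\le I+2Y$, and so $\ev{\sigma}{W}\le3$.

\emph{The channel.} Let $B_{j0}=\Pi_j$ and $B_{jk}=2^{(k-j)/2}\Pi_jX_k^\dagger$ for $k\ge1$. From $8^kX_k^\dagger X_k\le W$ we get $X_kW^{-1}X_k^\dagger\le8^{-k}I$. Hence
\begin{align}\label{eq:Bnorm}
\sum_{j=0}^JB_{ja}^\dagger B_{ja}\le4^{-a}I\qquad(a=0,\dots,J).
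\end{align}
Consider the map
\begin{align}
\cE(\omega)=\sum_{j=0}^J|j\rangle\langle j|\otimes\sum_{a,b=0}^J\tr\big(B_{ja}\,\omega B_{jb}^\dagger\big)\,|a\rangle\langle b| .
\end{align}
It is completely positive, because its $j$-th block is a partial trace of $V_j\omega V_j^\dagger$ with $V_j=\sum_a|a\rangle\otimes B_{ja}$. Let $\omega$ be a state. By~\eqref{eq:Bnorm}, $\tr\cE(\omega)\le2$, and each block $C$ of $\cE(\omega)$ has $C_{aa}\le4^{-a}$. For every vector $z$ it follows that $\langle z|C|z\rangle\le(\sum_a2^{-a}|z_a|)^2\le2\sum_a2^{-a}|z_a|^2$. Therefore
\begin{align}
0\le\cE(\omega)\le\Omega:=I\otimes\sum_{a=0}^J2^{1-a}|a\rangle\langle a|,\qquad\tr\Omega\le4(J+1)\le8(K-1).
\end{align}
Define
\begin{align}
\cF(\omega)=\frac1{20}\Big(\cE(\omega)+\frac{\tr\omega}{K-1}\,\Omega\Big),\qquad\cA(\omega)=\cF(\omega)\oplus\big(\tr\omega-\tr\cF(\omega)\big),
\end{align}
where the last summand is one dimensional. On states $\tr\cF(\omega)\le\frac12$, so $\cA$ is a channel. Its first summand lies between $\Omega/(20(K-1))$ and $K$ times this operator. Its second summand lies in $[\frac12,1]$. As $K>2$, we conclude that $\cA\in\LDP_\epsilon$.

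\emph{The estimate.} For $1\le k\le J$ let $Z_k=\sum_j2^{(j-k)/2}|j\rangle\langle j|\otimes|k\rangle\langle0|$, extended by zero to the last summand. Using $\sum_j2^j\le4(K-1)$, we compute
\begin{align*}
20\,\ev{\cA(\omega)}{Z_k}&=\sum_j\tr(\omega X_k\Pi_j)=\ev{\omega}{X_k},\\
20\,\ev{\cA(\rho)}{Z_kZ_k^\dagger}&=\ev{\rho}{X_kX_k^\dagger}+\frac{2^{1-2k}}{K-1}\sum_j2^j\le3,\\
20\,\ev{\cA(\sigma)}{Z_k^\dagger Z_k}&=2^{-k}\Big(\ev{\sigma}{W}+\frac2{K-1}\sum_j2^j\Big)\le11\cdot2^{-k}.
\end{align*}
Thus $G_{2^{-k}}(\cA(\rho),\cA(\sigma))\ge g_k/280$. For $2^{-k}<s\le2^{1-k}$ we have $G^\kappa_{s^5}(\rho,\sigma)\le32g_k$, which proves the claim for $s>2^{-J}$. For $s\le2^{-J}$, Equation~\eqref{eq:GT} gives $G^\kappa_{s^5}(\rho,\sigma)\le4sT^2$, while
\begin{align*}
G_s(\cA(\rho),\cA(\sigma))\ge2s\,G_{1/2}(\cA(\rho),\cA(\sigma))\gtrsim sg_1\gtrsim sT^2 .
\end{align*}
This covers all $s$.
\end{proof}

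\begin{theorem}[Achievability]\label{thm:ach}
For all $\mu$, $\rho$, $\sigma$ and $\lambda$,
\begin{align}
h^\star_\lambda(\mu)\ge\int h^\star_\lambda(\mathsf d_\epsilon)\dd\mu(\epsilon)\gtrsim h^\mu_\lambda(\rho\|\sigma).
\end{align}
\end{theorem}
\begin{proof}
Let $\epsilon(u)$, $0<u<1$, be the nondecreasing quantile function of $\mu$, and put $\epsilon(0)=0$. Given $\cA_i\in\LDP_{\epsilon(i/N)}$ for $0\le i<N$, form $\cA=\bigoplus_i\frac1N\cA_i$. Both $E_\gamma$ and $h_\lambda$ are homogeneous and additive over direct sums. The integrand in $\eta_\mu$ is nondecreasing in $\epsilon$, so $\cA\in\LDP_\mu$. Consequently $h^\star_\lambda(\mu)\ge\frac1N\sum_ih^\star_\lambda(\mathsf d_{\epsilon(i/N)})$. These are Riemann sums of a bounded monotone function, and $N\to\infty$ gives the first inequality.

For $0<\epsilon<\infty$, Lemma~\ref{lem:int}, Proposition~\ref{prop:channel}, Equation~\eqref{eq:power} and Lemma~\ref{lem:cont} give
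\begin{align*}
h^\star_\lambda(\mathsf d_\epsilon)\gtrsim\cI[G^{\kappa_\epsilon}_{s^5}(\rho,\sigma)]\ge\tfrac15\,\cI[G^{\kappa_\epsilon}_s(\rho,\sigma)]\gtrsim h^\epsilon_\lambda(\rho\|\sigma).
\end{align*}
For $\epsilon\in\{0,\infty\}$ the two ends of this chain are equal. Integrating proves the second inequality.
\end{proof}

\subsection{Optimality}

Throughout this subsection we fix $\cA\in\LDP_\mu$ and write
\begin{align}
\rho'=\cA(\rho),\qquad\sigma'=\cA(\sigma),\qquad v=\int\min\{1,\kappa_\epsilon\}\dd\mu(\epsilon).
\end{align}
If $v=0$, then $\cA$ is constant and there is nothing to prove, so we assume $v>0$. To bound $G_s(\rho',\sigma')$ we split the operator in~\eqref{eq:G} by the size of its singular values.

\paragraph{Converse, Part I.}
The small singular values are controlled by the trace distance. This estimate is an average over $s$, and it is obtained through the relative entropy.

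\begin{lemma}\label{lem:low}
We have $\cI[G_s^{1/v}(\rho',\sigma')]\lesssim\lambda vT^2$.
\end{lemma}
\begin{proof}
For $K=e^\epsilon$, both $(K-2)_+/(K+1)$ and $\int_1^K\frac{K-\gamma}{(K+1)\gamma^2}\dd\gamma$ are at most $\min\{1,(K-1)^2/K\}$. Hence
\begin{align}\label{eq:etav}
\eta_\mu(2)\le v,\qquad\int_1^\infty\gamma^{-2}\eta_\mu(\gamma)\dd\gamma\le v .
\end{align}
Let $\tau'=\cA(\tau)$ for a state $\tau$, and set
\begin{align*}
N=(\tau'-2\sigma')_+,\qquad R=\tau'+N,\qquad S=\sigma'+N .
\end{align*}
Then $\tr N\le v$, $\tr R=\tr S$ and $R\le2S$. For $\gamma\ge1$, adding $N$ to both arguments cannot increase $E_\gamma$. So $E_\gamma(R\|S)$ and $E_\gamma(S\|R)$ are at most $\eta_\mu(\gamma)$, and the former vanishes for $\gamma\ge2$. Equations~\eqref{eq:frenkel} and~\eqref{eq:etav} give $D(R\|S)\le3v$. By Lemma~\ref{lem:int} and~\eqref{eq:hD},
\begin{align}\label{eq:RS}
\cI[G_s(R,S)]\lesssim\lambda v .
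\end{align}
Moreover $R\le2\rho'+(\tau'-2\rho')_++N$, where each of the last two terms has trace at most $v$. Since $R-S=\tau'-\sigma'$, we get for every $X$ and $s\le1$
\begin{align*}
|\tr(\tau'-\sigma')X|^2\le3\,G_s(R,S)\Big(\ev{\rho'}{XX^\dagger}+s^{-1}\big(\ev{\sigma'}{X^\dagger X}+v\|X\|^2\big)\Big).
\end{align*}
Now write $\rho-\sigma=T(\tau_+-\tau_-)$ with states $\tau_\pm$, and let $R_\pm,S_\pm$ be the associated operators. As $\rho'-\sigma'=T\big((\tau_+'-\sigma')-(\tau'_--\sigma')\big)$, we obtain
\begin{align*}
G^{1/v}_s(\rho',\sigma')\le6T^2\big(G_s(R_+,S_+)+G_s(R_-,S_-)\big).
\end{align*}
The lemma follows from~\eqref{eq:RS}.
\end{proof}

\paragraph{Converse, Part II.}
Large singular values sit on unlikely subspaces. The probability of such a subspace selects a quantile of $\mu$, and on that subspace the channel can be compared with a purely private one. The left and right singular subspaces may select different quantiles. Passing from $s$ to $s^2$ leaves enough room for one of the two choices to work.

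\begin{lemma}\label{lem:high}
For every $s\in(0,1]$,
\begin{align}\label{eq:high}
G_{s^2}(\rho',\sigma')\lesssim\int G_s^{\kappa_\epsilon}(\rho,\sigma)\dd\mu(\epsilon)+\sqrt s\,vT^2+G^{1/v}_{\sqrt s}(\rho',\sigma').
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: quantiles.} For $i\ge1$ let
\begin{align*}
K_i=\inf\{\gamma\ge1:\mu(e^\epsilon>\gamma)\le2^{-i}\}\in[1,\infty].
\end{align*}
This sequence is nondecreasing, and $\mu(e^\epsilon\ge K_i)\ge2^{-i}$. For every nondecreasing $\varphi\ge0$ on $[1,\infty]$ we have
\begin{align}\label{eq:quantile}
\sum_{i\ge1}2^{-i}\varphi(K_i)\le2\int\varphi(e^\epsilon)\dd\mu(\epsilon).
\end{align}
Indeed, if $i_0$ is the first index with $\varphi(K_{i_0})>t$, then $\sum_{i\ge i_0}2^{-i}\le2\mu(\varphi(e^\epsilon)>t)$, and we integrate over $t$.

If $K_i<\infty$, then $\eta_\mu(K_i)\le\mu(e^\epsilon>K_i)\le2^{-i}$. Let $m>0$, and let $P$ be a projection with $\ev{\rho'}{P}\le m$ or $\ev{\sigma'}{P}\le m$. Privacy gives, for all $i$,
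\begin{align*}
\|\cA^*(P)\|=\max_\omega\ev{\cA(\omega)}{P}\le K_im+2^{-i}.
\end{align*}
Let $i(m)$ be the least $i\ge1$ with $K_im>2^{-i}$. Using the last bound at $i(m)-1$ and at $i(m)$, we get
\begin{align}\label{eq:proj}
\|\cA^*(P)\|\le4\cdot2^{-i(m)},\qquad\|\cA^*(P)\|\le2K_{i(m)}\,m .
\end{align}
If $i(m)=1$, the first bound holds because $\|\cA^*(P)\|\le1$.

\emph{Step 2: levels.} Let $X$ satisfy $\ev{\rho'}{XX^\dagger}+s^{-2}\ev{\sigma'}{X^\dagger X}\le1$. We must bound $|\tr(\rho'-\sigma')X|^2$ by the right-hand side of~\eqref{eq:high}. For $l\in\mathbb Z$, let $X_l$ be the part of the singular value decomposition of $X$ with singular values in $(2^{l-1},2^l]$. Let $P_l$ and $\tilde P_l$ be the spectral projections of $XX^\dagger$ and $X^\dagger X$ for $(4^{l-1},\infty)$, and put
\begin{align*}
m_l=\ev{\rho'}{P_l}+s^{-2}\ev{\sigma'}{\tilde P_l}.
\end{align*}
Since $\sum_{l:\,2^{l-1}<x}4^l\le\frac{16}3x^2$ for $x\ge0$, we have
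\begin{align}\label{eq:budget}
\sum_l4^lm_l\le6 .
\end{align}
If $m_l=0$, then $\tr\rho'X_l=\tr\sigma'X_l=0$. We discard such levels and those with $X_l=0$, and finitely many remain. Call a remaining level \emph{low} if $m_l>v/\sqrt s$, and \emph{high} otherwise. Let $X_{\rm low}$ and $X_{\rm high}$ be the corresponding sums of the $X_l$. By~\eqref{eq:budget}, $\|X_{\rm low}\|^2\le6\sqrt s/v$. Therefore
\begin{align}\label{eq:lowpart}
|\tr(\rho'-\sigma')X_{\rm low}|^2\le7\,G^{1/v}_{\sqrt s}(\rho',\sigma').
\end{align}

\emph{Step 3: groups.} For a high level let $j_l=i(m_l)$ and $k_l=i(s^2m_l)$. Equation~\eqref{eq:proj} applies to $P_l$ with $m=m_l$, and to $\tilde P_l$ with $m=s^2m_l$. Partition the high levels into the groups
\begin{align*}
\Lambda_i^{1}=\{l:\ k_l=i,\ s2^{-j_l}<2^{-k_l}\},\qquad\Lambda_i^{2}=\{l:\ j_l=i,\ 2^{-k_l}\le s2^{-j_l}\},\qquad i\ge1 .
\end{align*}
For a nonempty group $\Lambda$ with least element $l_0$, define
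\begin{align*}
X_\Lambda=\sum_{l\in\Lambda}X_l,\quad Y=\cA^*(X_\Lambda),\quad w_\Lambda=\sum_{l\in\Lambda}4^lm_l,\quad a=\|\cA^*(P_{l_0})\|,\quad b=\|\cA^*(\tilde P_{l_0})\| .
\end{align*}
We have $X_\Lambda=P_{l_0}X_\Lambda=X_\Lambda\tilde P_{l_0}$. The Schwarz inequality~\eqref{eq:schwarz} thus gives
\begin{align}\label{eq:YY}
Y^\dagger Y\le a\sum_{l\in\Lambda}4^l\cA^*(\tilde P_l),\qquad YY^\dagger\le b\sum_{l\in\Lambda}4^l\cA^*(P_l).
\end{align}
In particular $\ev{\rho}{YY^\dagger}\le bw_\Lambda$ and $\ev{\sigma}{Y^\dagger Y}\le as^2w_\Lambda$. We now apply~\eqref{eq:proj}.
\begin{itemize}
\item If $\Lambda=\Lambda^1_i$, then $a\le4\cdot2^{-i}/s$ and $b\le4\cdot2^{-i}$. The first inequality in~\eqref{eq:YY} gives $\|Y\|^2\le2aK_is^2w_\Lambda$.
\item If $\Lambda=\Lambda^2_i$, then $a\le4\cdot2^{-i}$ and $b\le4s\,2^{-i}$. The second inequality in~\eqref{eq:YY} gives $\|Y\|^2\le2bK_iw_\Lambda$.
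\end{itemize}
The bounds on $\|Y\|$ are needed only when $K_i<\infty$. In both cases
\begin{align*}
\ev{\rho}{YY^\dagger}+s^{-1}\big(\ev{\sigma}{Y^\dagger Y}+\|Y\|^2/K_i\big)\le(4+4+8)\,2^{-i}w_\Lambda ,
\end{align*}
and so
\begin{align}\label{eq:group}
|\tr(\rho'-\sigma')X_\Lambda|^2=|\tr(\rho-\sigma)Y|^2\le16\cdot2^{-i}\,G_s^{K_i}(\rho,\sigma)\,w_\Lambda .
\end{align}

\emph{Step 4: summation.} Call $i$ active if $\Lambda_i^1\cup\Lambda_i^2\neq\emptyset$. The Cauchy--Schwarz inequality over the groups, together with~\eqref{eq:budget} and~\eqref{eq:group}, yields
\begin{align}\label{eq:highpart}
|\tr(\rho'-\sigma')X_{\rm high}|^2\le192\sum_{i\text{ active}}2^{-i}G_s^{K_i}(\rho,\sigma).
\end{align}
If $K_i>2$, then $K_i\le4\kappa_{\log K_i}$. By~\eqref{eq:quantile}, these indices contribute at most $8\int G_s^{\kappa_\epsilon}(\rho,\sigma)\dd\mu$ to the sum. If $i$ is active and $K_i\le2$, then $2^{-i}<K_im_l\le2v/\sqrt s$ for some high level $l$. The weights $2^{-i}$ of these indices add up to at most $4v/\sqrt s$, and $G_s^{K_i}(\rho,\sigma)\le8sT^2$ by~\eqref{eq:GT}. They therefore contribute at most $32\sqrt s\,vT^2$. Combining~\eqref{eq:lowpart} and~\eqref{eq:highpart} proves the lemma.
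\end{proof}

\begin{theorem}[Converse]\label{thm:conv}
For all $\mu$, $\rho$, $\sigma$ and $\lambda$ we have $h^\star_\lambda(\mu)\lesssim h^\mu_\lambda(\rho\|\sigma)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:int} and~\eqref{eq:power}, $h_\lambda(\rho'\|\sigma')\lesssim\cI[G_{s^2}(\rho',\sigma')]$. We apply $\cI$ to the three terms on the right of~\eqref{eq:high}. The first gives $O(h_\lambda^\mu(\rho\|\sigma))$, by Tonelli's theorem and Lemma~\ref{lem:cont}. The second gives at most $2\lambda vT^2$. By~\eqref{eq:power} the third gives at most $2\cI[G_s^{1/v}(\rho',\sigma')]$, which is $O(\lambda vT^2)$ by Lemma~\ref{lem:low}. Finally, Lemma~\ref{lem:cont} and~\eqref{eq:GT} show that
\begin{align}\label{eq:hT}
\lambda T^2\int\min\{1,\kappa_\epsilon\}\dd\mu\lesssim h^\mu_\lambda(\rho\|\sigma)\lesssim\lambda T^2\int\kappa_\epsilon\dd\mu .
\end{align}
In particular $\lambda vT^2\lesssim h^\mu_\lambda(\rho\|\sigma)$.
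\end{proof}

\subsection{Symmetric hypothesis testing with arbitrary prior}

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $[0,\infty]$, let $0<p\le\frac12$ and $0<\delta\le p/4$, and put $\lambda=\log(p/\delta)/\log(p(1-p)/\delta^2)$. For all states $\rho,\sigma$,
\begin{align}
\SC_{\sym,\mu}(\rho,\sigma,p,\delta)\asymp1+\frac{\log(p/\delta)}{-\log\big(1-h^\mu_\lambda(\rho\|\sigma)\big)} .
\end{align}
The upper bound is attained by a random choice among channels in the sets $\LDP_\epsilon$, $\epsilon\in[0,\infty]$, with the choice announced.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:plain} to $\cA(\rho),\cA(\sigma)$ and optimize over $\cA\in\LDP_\mu$. This gives the formula with $h^\star_\lambda(\mu)$ in place of $h_\lambda^\mu(\rho\|\sigma)$. The mixtures in the proof of Theorem~\ref{thm:ach} give the upper bound with $\int h^\star_\lambda(\mathsf d_\epsilon)\dd\mu$ in that place. Both claims now follow from Theorem~\ref{thm:div}.
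\end{proof}

For equal priors and $\delta=0.1$, the theorem becomes $\SC_{\sym,\mu}\asymp1/h^\mu_{1/2}(\rho\|\sigma)$. When $\mu=\mathsf d_\epsilon$, the two trace distance bounds in~\eqref{eq:CHR} correspond to the two sides of~\eqref{eq:hT}.

The lower bound also holds if the channel for each copy is chosen from $\LDP_\mu$ according to measurements of the earlier outputs. Indeed, $Q_\lambda$ is multiplicative over tensor products, additive over classical outcomes, and does not decrease under channels. After $n$ copies the tester's two possible states therefore have $Q_\lambda\ge(1-h^\star_\lambda(\mu))^n$, and the proof of Proposition~\ref{prop:plain} applies.

\begin{corollary}[Approximate privacy]
For all $\epsilon\ge0$ and $\eta\in[0,1]$, and all $\rho,\sigma,p,\delta$ as in Theorem~\ref{thm:main},
\begin{align}
\SC_{\sym,(\epsilon,\eta)}\asymp\min\big\{\SC_{\sym,(\epsilon,0)},\,\SC_{\sym,(0,\eta)}\big\},\qquad
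\SC_{\sym,(0,\eta)}\asymp1+\frac{\log(p/\delta)}{-\log\big(1-\eta\,h_\lambda(\rho\|\sigma)\big)} .
\end{align}
\end{corollary}
\begin{proof}
Let $x=h^\epsilon_\lambda(\rho\|\sigma)$ and $y=h_\lambda(\rho\|\sigma)$, so that $x\le y\le1$. By Lemma~\ref{lem:profiles}, $h^\mu_\lambda=(1-\eta)x+\eta y$. Hence $(1-x)(1-\eta y)\le1-h^\mu_\lambda\le\min\{1-x,1-\eta y\}$, and we take logarithms.
\end{proof}

In the next two corollaries we use $\log(p/\delta)/\lambda\asymp\log(1/\delta)$.

\begin{corollary}[High privacy]
Under Gaussian privacy with parameter $g\le1$, and under pure privacy with $\epsilon=g\le1$, for all $\rho,\sigma,p,\delta$ as in Theorem~\ref{thm:main},
\begin{align}
\SC_{\sym,\mu}(\rho,\sigma,p,\delta)\asymp\frac{\log(1/\delta)}{g^2T^2}.
\end{align}
\end{corollary}
\begin{proof}
Both integrals in~\eqref{eq:hT} are of order $g^2$. In the Gaussian case this follows from $\int\kappa_\epsilon\dd\mu=e^{g^2}-1$, from $\kappa_\epsilon\ge\epsilon^2$ and from $\mu(\epsilon\ge g)\gtrsim1$. Also $\int e^{-\lambda\epsilon}\dd\mu\gtrsim1$, so $h_\lambda^\mu$ is bounded away from $1$ by Lemma~\ref{lem:large}.
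\end{proof}

\begin{corollary}[Pure states]
If $\rho,\sigma$ are pure and $T^2\le\frac12$, then for all $\mu,p,\delta,\lambda$ as in Theorem~\ref{thm:main},
\begin{align}
\SC_{\sym,\mu}(\rho,\sigma,p,\delta)\asymp\frac{\log(p/\delta)}{T^2\int\min\{1,\lambda\epsilon,\lambda\epsilon^2\}\dd\mu(\epsilon)} .
\end{align}
\end{corollary}
\begin{proof}
Let $\rho=|\psi\rangle\langle\psi|$ and $\sigma=|\phi\rangle\langle\phi|$, and let $\chi\perp\phi$ be a unit vector in the span of $\psi$ and $\phi$. Then $|\langle\chi|\psi\rangle|=T$. The choice $X=|\psi\rangle\langle\chi|$ gives $G_s^\kappa\ge T^2/(1+1/(s\kappa))$. In the other direction we have~\eqref{eq:GT}, and $G^\kappa_s\le G_s=(1+s)T^2$ by~\eqref{eq:Gexplicit}. Thus $G_s^\kappa\asymp T^2\min\{1,s\kappa\}$.

The average $\cI[\min\{1,s\kappa\}]$ equals $\lambda\kappa/(1+\lambda)$ for $\kappa\le1$, and $1-\kappa^{-\lambda}/(1+\lambda)$ for $\kappa\ge1$. For $\kappa=\kappa_\epsilon$ it is therefore of order $\min\{1,\lambda\epsilon,\lambda\epsilon^2\}$. We conclude with Lemma~\ref{lem:cont} and Theorem~\ref{thm:main}, noting that $h^\mu_\lambda\le h_\lambda=T^2\le\frac12$.
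\end{proof}

Pure states also show that quantum outputs are needed in Theorem~\ref{thm:main}. Take $\mu=\mathsf d_\epsilon$ with $\epsilon\ge1$, and let $T^2\le e^{-\epsilon}$, $p=e^{-\epsilon}$ and $\delta=p/4$. The corollary gives $\SC_{\sym,\mu}\asymp1/T^2$. Now let $\{M_y\}$ be an $\epsilon$-LDP measurement, and put $a_y=\langle\phi|M_y|\phi\rangle$ and $b_y=\langle\chi|M_y|\chi\rangle\le e^\epsilon a_y$. Then $|\ev{\rho}{M_y}-a_y|\le2T\sqrt{a_yb_y}+T^2|b_y-a_y|$. The $\chi^2$-divergence of the outcome distributions, and hence their relative entropy, is at most $8T^2+2e^\epsilon T^4\le10T^2$. By~\eqref{eq:hD} and Proposition~\ref{prop:plain}, the measurement needs $\Omega(\epsilon/T^2)$ copies.

\subsection{Asymmetric hypothesis testing}

Theorem~\ref{thm:div} is uniform in $\lambda$. It therefore covers arbitrarily unbalanced errors, and in the limit it gives the private Stein exponent.

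\begin{corollary}
Let $0<\beta\le\alpha\le\frac14$ and $\lambda=\log\alpha/\log(\alpha\beta)$. For all $\mu,\rho,\sigma$,
\begin{align}
\SC_{\asym,\mu}(\rho,\sigma,\alpha,\beta)&\asymp1+\frac{\log(1/\alpha)}{-\log\big(1-h_\lambda^\mu(\rho\|\sigma)\big)},\\
\sup_{\cA\in\LDP_\mu}D(\cA(\rho)\|\cA(\sigma))&\asymp\int\min_\tau D\Big(\rho+\frac\tau{\kappa_\epsilon}\,\Big\|\,\sigma+\frac\tau{\kappa_\epsilon}\Big)\dd\mu(\epsilon),
\end{align}
where the integrand is $0$ at $\epsilon=0$.
\end{corollary}
\begin{proof}
The first relation follows from Proposition~\ref{prop:plain} and Theorem~\ref{thm:div}. For the second, divide~\eqref{eq:three} by $\lambda$ and let $\lambda\downarrow0$, using~\eqref{eq:hD}. An increasing limit commutes with the supremum over $\cA$ and with the integral. It commutes with the minimum over $\tau$ because the set of states is compact and $h_\lambda$ is continuous.
\end{proof}

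The case $\alpha<\beta$ follows by exchanging $\rho$ and $\sigma$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:int}}\label{app:int}
\begin{proof}
In the bases of~\eqref{eq:NS}, write $X=\sum_{i,j}z_{ij}|u_i\rangle\langle v_j|$. Then $\tr(R-S)X=\sum z_{ij}(x_i-y_j)\langle v_j|u_i\rangle$, and the denominator of $G_s$ is $\sum|z_{ij}|^2(x_i+y_j/s)$. By Cauchy--Schwarz,
\begin{align}\label{eq:Gexplicit}
G_s(R,S)=\sum_{i,j}|\langle u_i|v_j\rangle|^2\,\frac{s(x_i-y_j)^2}{sx_i+y_j}.
\end{align}
We integrate the identity
\begin{align*}
\frac{s(x-y)^2}{(sx+y)(1+s)^2}=\frac{x+sy}{(1+s)^2}-\frac{xy}{sx+y}
\end{align*}
against $\frac{\sin\pi\lambda}{\pi}s^{\lambda-1}\dd s$ on $(0,\infty)$. By the Beta integral, the right-hand side gives $(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda$. Hence
\begin{align*}
h_\lambda(R\|S)=\frac{\sin\pi\lambda}\pi\int_0^\infty\frac{s^{\lambda-1}}{(1+s)^2}\,G_s(R,S)\dd s .
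\end{align*}
The prefactor lies in $[2\lambda/\pi,\lambda]$. The range $s\le1$ thus contributes between $\cI[G_s]/(2\pi)$ and $\cI[G_s]$. For $s\ge1$ we have $G_s\le sG_1$, so this range contributes at most $2\lambda G_1$. This is at most $3\cI[G_s]$, since $G_s\ge sG_1$ for $s\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}
\begin{proof}
The case $\epsilon=0$ is trivial and $\epsilon=\infty$ is Lemma~\ref{lem:int}. Otherwise put $\kappa=\kappa_\epsilon$, and for a state $\tau$ let $R=\rho+\tau/\kappa$ and $S=\sigma+\tau/\kappa$. For $s\le1$ the denominator of $G_s(R,S)$ is at most twice that of $G^\kappa_s(\rho,\sigma)$, and the numerators agree. By Lemma~\ref{lem:int}, $h_\lambda(R\|S)\gtrsim\cI[G^\kappa_s(\rho,\sigma)]$ for every $\tau$.

For the reverse bound, optimizing over scalar multiples of $X$ shows that
\begin{align*}
G^\kappa_s(\rho,\sigma)=\sup_X\min_\tau\Big\{2\operatorname{Re}\tr(\rho-\sigma)X-\ev{\rho}{XX^\dagger}-s^{-1}\ev{\sigma+\tau/\kappa}{X^\dagger X}\Big\}.
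\end{align*}
The expression is continuous, concave in $X$ and affine in $\tau$, and $\tau$ ranges over a compact convex set. By Sion's minimax theorem, for each $k\ge1$ there is a state $\tau_k$ such that, for all $X$,
\begin{align*}
|\tr(\rho-\sigma)X|^2\le G^\kappa_{2^{-k}}(\rho,\sigma)\Big(\ev{\rho}{XX^\dagger}+2^k\ev{\sigma+\tau_k/\kappa}{X^\dagger X}\Big).
\end{align*}
Take $\tau=\sum_{k\ge1}2^{-k}\tau_k$. Then $R\ge\rho$ and $4^kS\ge2^k(\sigma+\tau_k/\kappa)$, so $G_{4^{-k}}(R,S)\le G^\kappa_{2^{-k}}(\rho,\sigma)$. For $2^{-k}<s\le2^{1-k}$ this gives $G_{s^2}(R,S)\le4G^\kappa_s(\rho,\sigma)$. Lemma~\ref{lem:int} and~\eqref{eq:power} now yield $h_\lambda(R\|S)\lesssim\cI[G_s^\kappa(\rho,\sigma)]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:profiles}}\label{app:profiles}
\begin{proof}
Let $\mathcal R$ be the set of $(x,y)\in[0,1]^2$ for which the Bernoulli distributions with means $x$ and $y$ satisfy all the constraints, in both orders. It is compact, contains $(0,0)$, and is invariant under $(x,y)\mapsto(1-y,1-x)$. Put $\eta(\gamma)=\max_{\mathcal R}(x-\gamma y)$ for $\gamma\ge1$. If $\cA$ satisfies the constraints, then any test applied to two of its outputs gives a point of $\mathcal R$, so the profile of $\cA$ is at most $\eta$. The converse holds because $\eta(\gamma_i)\le\eta_i$. It remains to write $\eta$ as $\eta_\mu$.

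The function $\eta$ is nonnegative, convex, nonincreasing and Lipschitz. Hence
\begin{align*}
\eta(\gamma)=\eta(\infty)+\int_{(1,\infty)}(K-\gamma)_+\,\eta''(\mathrm dK),
\end{align*}
where $\eta''$ is a positive measure. Let $\mu$ be the image of $(K+1)\eta''(\mathrm dK)$ under the logarithm, plus the mass $\eta(\infty)$ at infinity. Its total mass is $\eta(1)-2\eta'(1+)$. By the symmetry of $\mathcal R$, some maximizer $(x,y)$ for $\gamma=1$ has $x+y\le1$. Since $\eta(\gamma)\ge x-\gamma y$ with equality at $\gamma=1$, we have $-\eta'(1+)\le y$. The total mass is therefore at most $x+y\le1$. Placing the remaining mass at $\epsilon=0$ gives a probability measure with $\eta_\mu=\eta$.

For $(\epsilon,\eta)$-privacy, put $K=e^\epsilon$. Adding the constraints $x-Ky\le\eta$ and $1-y-K(1-x)\le\eta$ gives $E_1\le\eta+(1-\eta)\frac{K-1}{K+1}$ for any two outputs. Since $E_\gamma$ is convex and nonincreasing in $\gamma$ and $E_K\le\eta$, we get $E_\gamma\le\eta+(1-\eta)\frac{(K-\gamma)_+}{K+1}$. This is the stated profile, and at $\gamma=K$ it returns the original constraint.
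\end{proof}

\subsection{Divergences close to one}
\begin{lemma}\label{lem:large}
Let $q=Q_\lambda(\rho,\sigma)+\int e^{-\lambda\epsilon}\dd\mu$. Each of the three quantities $x$ in~\eqref{eq:three} satisfies $q^2/9\le1-x\le12\sqrt q$.
\end{lemma}
\begin{proof}
Write $Q=Q_\lambda(\rho,\sigma)$ and $r=\int e^{-\lambda\epsilon}\dd\mu$. Both lie in $[0,1]$.

\emph{Lower bounds.} Let $\cA\in\LDP_\mu$ and $Q'=Q_\lambda(\cA(\rho),\cA(\sigma))\ge Q$. For $\gamma\ge1$, Equation~\eqref{eq:chernoff} gives
\begin{align*}
\mu(e^\epsilon\le\gamma)\le1-\eta_\mu(\gamma)\le1-E_\gamma(\cA(\rho)\|\cA(\sigma))\le\gamma^\lambda Q'.
\end{align*}
Thus $r\le\gamma^\lambda Q'+\gamma^{-\lambda}$, and optimizing over $\gamma$ yields $r\le2\sqrt{Q'}$. Hence $q\le3\sqrt{Q'}$. This proves the lower bound for $h^\star_\lambda(\mu)$, and by Theorem~\ref{thm:ach} for the second quantity as well.

For the third, let $0<\epsilon<\infty$, $\kappa=\kappa_\epsilon$ and $z=1/\kappa$. By definition,
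\begin{align}\label{eq:oneminus}
1-h^\epsilon_\lambda(\rho\|\sigma)=\max_\tau Q_\lambda(\rho+z\tau,\sigma+z\tau)-z .
\end{align}
Choose $\tau=\rho$. Operator monotonicity of $t^\lambda$, the mean value theorem and $1+\kappa\le e^\epsilon$ give
\begin{align*}
1-h^\epsilon_\lambda\ge(1+z)^{1-\lambda}z^\lambda-z=\frac{(1+\kappa)^{1-\lambda}-1}\kappa\ge(1-\lambda)(1+\kappa)^{-\lambda}\ge\tfrac12e^{-\lambda\epsilon}.
\end{align*}
The final bound also holds for $\epsilon\in\{0,\infty\}$. Moreover $1-h^\epsilon_\lambda\ge Q$. So $1-h^\mu_\lambda\ge\max\{Q,r/2\}\ge q/3\ge q^2/9$.

\emph{Upper bounds.} There is a test with errors $a$ under $\rho$ and $b$ under $\sigma$ such that $a^{1-\lambda}\le\sqrt Q$ and $b^\lambda\le\sqrt Q$. If $Q=0$, this holds because the states are orthogonal. Otherwise apply~\eqref{eq:chernoff} to $\rho/\alpha$ and $\sigma/\beta$, where $\alpha^{1-\lambda}=\beta^\lambda=\sqrt Q$. Following this test by randomized response gives
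\begin{align*}
1-h^\star_\lambda(\mathsf d_\epsilon)\le(a+e^{-\epsilon})^{1-\lambda}+(b+e^{-\epsilon})^\lambda\le2\sqrt Q+2e^{-\lambda\epsilon}.
\end{align*}
Integration gives the bound $4\sqrt q$ for the second quantity, and hence for the first.

For the third, let $4\le e^\epsilon<\infty$, so that $z\le2e^{-\epsilon}\le1$. Applying the same test in~\eqref{eq:oneminus} gives
\begin{align*}
1-h^\epsilon_\lambda\le2(a+z)^{1-\lambda}+2(b+z)^\lambda\le4\sqrt Q+8e^{-\lambda\epsilon}.
\end{align*}
The final bound is trivial for $e^\epsilon<4$ and for $\epsilon=\infty$. Integrating, $1-h^\mu_\lambda\le4\sqrt Q+8r\le12\sqrt q$.
\end{proof}

\end{document}
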